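# Controlling the Heat Equation on the High-Dimensional Torus: Sharp Worst-Case Cost and Explicit Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies the heat equation on the $d$-dimensional torus, controlled from an arbitrary measurable set that fills at least a fixed fraction of the volume. For a fixed control time, the logarithm of the worst-case control cost is determined, up to constants, as a function of $d$ and of the accuracy $\varepsilon$. Exact null control costs $e^{\Theta(d)}$. For small $\varepsilon>0$, the supremum of the cost over all dimensions is finite and equals $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$. An explicit randomized formula evaluates an $\varepsilon$-null control at a point with $O(d\log^4(1/\varepsilon))$ exact arithmetic operations and evaluations of the data. A control time of order $\log d$ is necessary and sufficient to keep the worst-case exact cost bounded. For bounded potentials, and for $C^1$ globally Lipschitz nonlinearities vanishing at zero, we prove the cost bound $\exp(C\min\{\log^2(1/\varepsilon),d^3\})$.

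**Keywords** Cost of null controllability · Curse of dimensionality · Measurable control sets · Quantitative unique continuation

**Mathematics Subject Classification** 93B05 · 93B07 · 93C20 · 65Y20

## 1 Introduction

The heat equation is null controllable from open sets, by the work of Lebeau and Robbiano [10] and of Fursikov and Imanuvilov [6], and also from sets of positive measure [1]. In this theory the spatial dimension $d$ is fixed.

García-Cervera, Kessler and Periago [7] proposed physics-informed neural networks (PINNs) for computing controls when $d$ is large. Their error bounds contain an observability constant, that is, a control cost, and they asked how far such bounds escape the curse of dimensionality. They also singled out distributed controls and nonlinear equations, for which a PINN method was later developed in [9]. The question about the cost precedes any choice of algorithm: if every control is exponentially large, no network can supply a small one.

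The goal of this paper is to answer that question for distributed control of the heat equation on the torus. Boundary control, the setting of [7], is not treated. The control region is any measurable set of volume fraction at least $\gamma$. Let $\mathcal K$ be the cost of reducing the norm of the state by a factor $\varepsilon\in[0,1/e]$ in time $T$, for the worst such region. Theorem 3.2 states that
$$
c\,\Phi-C\le\log\mathcal K\le C\,\Phi,\qquad \Phi=L\bigl(1+\log\min\{L,d/L\}\bigr),\quad L=\min\{d,\log(1/\varepsilon)\},
$$
where $c,C>0$ depend only on $T$ and $\gamma$. Thus exact control suffers from the curse of dimensionality, whereas control to a fixed accuracy does not. However, no bound polynomial in $d$ and $1/\varepsilon$ holds.

For $\varepsilon\ge e^{-d}$, the upper bound is attained by an explicit control. Evaluating it takes a number of operations linear in $d$ and polynomial in $\log(1/\varepsilon)$ (Theorem 3.1). The curse for exact control disappears at times of order $\log d$ (Theorem 3.3). Dimension-free approximate control persists for bounded space-time potentials and for $C^1$ globally Lipschitz nonlinearities vanishing at zero (Theorem 4.1 and Corollary 4.1). In that case our upper and lower bounds do not match.

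The closest cost estimates rest on the Logvinenko–Sereda inequalities of Kovrijkine [8] and of Egidi and Veselić [3]. Combined with the time iteration of [13], they bound the exact cost by $e^{Cd^4}$. We know of no earlier dimension-free bound for arbitrary regions, and of no matching lower bound. Dimension-free Remez inequalities are known on convex bodies [2, 14] and for discrete subsets of the polytorus [17]. We restrict solutions to lines, as in [8]. The new device is a random line whose points remain uniformly distributed, exactly or nearly, along a whole parameter interval.

For bounded space-time potentials, observability from measurable sets in each fixed dimension was recently proved by Wang and Zhang [18]; see [11] for the elliptic theory. On $C^2$ domains they obtain a one-time estimate with loss $\exp(C\Lambda^{3/2})$, where $\Lambda$ measures the logarithmic decay of the solution and $C$ depends on the dimension. On the torus we obtain $\exp(C\Lambda\min\{d,\Lambda\})$, with $C$ depending only on $\gamma$. Like [18], we average Poon's frequency function [16] over its center. The new ingredients are a linear transport inequality for this average and a Brownian motion of the center, the latter inspired by Eldan's stochastic localization [4].

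## 2 Problem Setup and Description of the Algorithm

Throughout, $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its uniform probability measure $\mu$. We write $Q_T=\mathbb T^d\times(0,T)$ and $P_t=e^{t\Delta}$. The norms of $L^2(\mu)$ and $L^2(\omega,\mu)$ are $\|\cdot\|$ and $\|\cdot\|_\omega$. We fix $\gamma\in(0,1)$ and call a Borel set $\omega$ *admissible* if $\mu(\omega)\ge\gamma$. The constants $c,C$ never depend on $d$, $\varepsilon$ or $\omega$.

### 2.1 The Control Cost

Given a real potential $V\in L^\infty(Q_T)$, consider
$$
y_t-\Delta y=Vy+u1_\omega\quad\text{in }Q_T,\qquad y(0)=y^0. \tag{1}
$$
The cost $K_V(\omega,T,\varepsilon)$ is the least $K$ such that every $y^0\in L^2$ admits a control with
$$
\|u\|_{L^2(Q_T)}\le K\|y^0\|,\qquad\|y(T)\|\le\varepsilon\|y^0\|. \tag{2}
$$
By the usual Hahn–Banach duality, it is also the least $K$ such that
$$
\|\varphi(T)\|\le K\|\varphi\|_{L^2(\omega\times(0,T))}+\varepsilon\|\varphi(0)\| \tag{3}
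$$
for all solutions of $\varphi_t-\Delta\varphi=V(x,T-t)\varphi$. By Minkowski's inequality, (3) passes from real to complex solutions. Define
$$
\mathcal K(d,T,\varepsilon)=\sup\{K_0(\omega,T,\varepsilon):\omega\text{ admissible}\}.
$$
For $0\le\varepsilon\le1/e$, set
$$
\ell=\log(1/\varepsilon)\in[1,\infty],\qquad L=\min\{d,\ell\},\qquad\Phi=L\bigl(1+\log\min\{L,d/L\}\bigr).
$$

We use two known dimension-free inequalities:
$$
\|P_tg\|_{L^p(\mu)}\le\|g\|\quad\text{for }p=1+e^{2t}, \tag{4}
$$
$$
W_2^2(\mu,g^2\mu)\le4\|\nabla g\|^2\quad\text{if }\|g\|=1. \tag{5}
$$
The first is Weissler's hypercontractive estimate on the circle [19], tensorized. In the second, $W_2$ is the quadratic Wasserstein distance. It follows from the corresponding logarithmic Sobolev inequality and the Otto–Villani theorem [15].

### 2.2 An Explicit Control

Let $V=0$. The algorithm recovers a solution of the heat equation from its values in $\omega$ by extrapolation along random lines. The control is obtained from the adjoint of this recovery. The parameters are $t,\eta>0$, $\delta\in(0,1]$, $\varepsilon\in(0,1)$, and the law of a square-integrable random vector $\xi\in\mathbb R^d$.

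**Step 1: Directions.** Put
$$
G(\xi)=\frac{\eta^2}{4t}\sum_{l=1}^d\xi_l^2\,1_{\{\eta|\xi_l|>t\}},\qquad\Gamma=\frac8\gamma\,\mathbb EG(\xi),
$$
$$
\rho=\tanh\frac{\pi}{2\eta},\qquad\alpha=\frac18\Bigl(\frac\varepsilon4\Bigr)^{2/\tanh t}.
$$
Draw $r=\lceil(8/\gamma)\log(1/\alpha)\rceil$ independent copies $\xi^1,\dots,\xi^r$ of $\xi$.

**Step 2: Nodes and Weights.** Let $n$ be the least integer with $r\rho^ne^\Gamma\le\varepsilon/4$, and let $m=\lceil4n/\gamma\rceil$. For $1\le j\le m$, put $\theta_j=1+j\delta/m$ and $\zeta_j=\tanh(\pi\theta_j/(4\eta))$. For $J\subset\{1,\dots,m\}$ with $|J|=n$ and $j\in J$, put
$$
a_j^J=(1-\zeta_j^2)\prod_{k\in J\setminus\{j\}}\frac{\zeta_k(1-\zeta_k\zeta_j)}{\zeta_k-\zeta_j}. \tag{6}
$$

**Step 3: Recovery Operator.** Call $i$ *good for $x$* if $G(\xi^i)\le\Gamma$ and $x+\theta_j\xi^i\in\omega$ for at least $n$ indices $j$. If a good index exists, take the first one, $i$, and let $J$ consist of the first $n$ corresponding indices $j$. Set $a_{ij}(x)=a_j^J$ for this $i$ and $j\in J$. In all other cases set $a_{ij}(x)=0$. Define
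$$
Rf(x)=\sum_{i=1}^r\sum_{j=1}^ma_{ij}(x)f(x+\theta_j\xi^i). \tag{7}
$$
Then $Rf=R(f1_\omega)$, so $R^*y^0$ vanishes outside $\omega$.

**Step 4: Control.** For a small $\tau>0$, let $u=0$ after time $\tau$, and on $(0,\tau)$ let
$$
u(x)=-\frac1\tau R^*y^0(x)=-\frac1\tau\sum_{i,j}a_{ij}(x-\theta_j\xi^i)\,y^0(x-\theta_j\xi^i). \tag{8}
$$

## 3 Estimates on the Control Cost

### 3.1 Error Estimates for the Recovery Operator

**Lemma 3.1** *There is a probability measure $\nu$ on $\{|\operatorname{Im}\theta|=\eta\}$ such that, for every $J$ and every entire function $h$ bounded on $\{|\operatorname{Im}\theta|\le\eta\}$,*
$$
\Bigl|h(0)-\sum_{j\in J}a_j^Jh(\theta_j)\Bigr|\le\rho^n\int|h|\,d\nu.
$$
*Moreover, $|a_j^J|\le(C/\delta)^{n-1}$ with $C=C(\eta,\gamma)$.*

*Proof* The map $\theta\mapsto\tanh(\pi\theta/(4\eta))$ sends the open strip conformally onto the unit disc. Let $\tilde h$ be the transplanted function, and let $\nu$ correspond to normalized arc length. With $B(\zeta)=\prod_{j\in J}(\zeta-\zeta_j)/(1-\zeta_j\zeta)$, the residue theorem gives the classical formula
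$$
\frac{B(0)}{2\pi i}\oint_{|\zeta|=1}\frac{\tilde h(\zeta)}{\zeta B(\zeta)}\,d\zeta=h(0)-\sum_{j\in J}a_j^Jh(\theta_j).
$$
Since $|B|=1$ on the circle and $|B(0)|\le\rho^n$, the first claim follows.

For the second, the numerators in (6) are at most one, and $|\zeta_k-\zeta_j|\ge c(\eta)|k-j|\delta/m$. Also
$$
\prod_{k\in J\setminus\{j\}}|k-j|\ge2^{1-n}(n-1)!\ge\Bigl(\frac n{2e}\Bigr)^{n-1}.
$$
It remains to use $m\le5n/\gamma$. □

The points from which $\omega$ is hard to reach form the set
$$
A=\Bigl\{x:\frac1m\sum_{j=1}^m\mathbb P(x+\theta_j\xi\in\omega)<\frac\gamma2\Bigr\}.
$$

**Lemma 3.2** *If $\mu(A)\le\alpha$, then with probability at least $3/4$ the operator norms on $L^2(\mu)$ satisfy*
$$
\|(I-R)P_t\|\le\varepsilon/2,\qquad\|R\|\le(C/\delta)^n,\qquad C=C(\eta,\gamma). \tag{9}
$$

*Proof* Translations preserve $\mu$, so $\|R\|\le rm\max|a_j^J|$. The second bound follows from Lemma 3.1 and $r\le\rho^{-n}$.

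Let $Z$ be the set of points with no good index. For $x\notin A$, the fraction of indices $j$ with $x+\theta_j\xi\in\omega$ has mean at least $\gamma/2$. It is therefore at least $\gamma/4$ with probability at least $\gamma/4$. Since $\mathbb P(G>\Gamma)\le\gamma/8$, each index is good for $x$ with probability at least $\gamma/8$. Hence $\mathbb E\mu(Z)\le\mu(A)+e^{-r\gamma/8}\le2\alpha$, and $\mu(Z)\le8\alpha$ with probability at least $3/4$.

Let $g$ be a trigonometric polynomial and $f=P_tg$. Lemma 3.1 gives
$$
|f-Rf|(x)\le|f(x)|1_Z(x)+\rho^n\sum_{i:\,G(\xi^i)\le\Gamma}\int|f(x+\theta\xi^i)|\,d\nu(\theta).
$$
For an integer $k$, the number $\eta|k\xi_l|-tk^2$ is nonpositive if $\eta|\xi_l|\le t$, and it is always at most $\eta^2\xi_l^2/(4t)$. By Parseval's identity, $\|f(\cdot+\theta\xi)\|\le e^{G(\xi)}\|g\|$ when $|\operatorname{Im}\theta|=\eta$. By Hölder's inequality and (4), $\|f1_Z\|\le\mu(Z)^{(\tanh t)/2}\|g\|$. Thus
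$$
\|f-Rf\|\le\bigl((8\alpha)^{(\tanh t)/2}+r\rho^ne^\Gamma\bigr)\|g\|\le\tfrac\varepsilon2\|g\|,
$$
and density completes the proof. □

Two different laws for $\xi$ make $A$ small.

**Lemma 3.3** *If $\omega$ is admissible and $\xi$ is uniform on $[-\pi,\pi]^d$, then $\mu(A)\le e^{-\gamma^2/(2\delta)}$.*

*Proof* Assume $\mu(A)>0$, and let $X$ be uniform on $A$ and independent of $\xi$. Write $D$ for entropy relative to the uniform law, so that $D(X)=\log(1/\mu(A))$.

Fix $\theta\in[1,1+\delta]$ and let $S=\{l:|\theta\xi_l|>\pi\}$. Each $l$ belongs to $S$ with probability $1-1/\theta\le\delta$. Conditionally on $S$ and $(\xi_l)_{l\in S}$, the coordinates of $X+\theta\xi$ outside $S$ are jointly uniform and independent of the others. The conditional law of $X+\theta\xi$ thus has relative entropy $D(X_S)$. The chain rule and convexity give Shearer's inequality
$$
D(X_S)\le\sum_{l\in S}D(X_l\mid X_1,\dots,X_{l-1}).
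$$
Averaging and using convexity again, we get $D(X+\theta\xi)\le\delta D(X)$. By Pinsker's inequality,
$$
\mathbb P(X+\theta\xi\in\omega)\ge\gamma-\sqrt{\delta D(X)/2}.
$$
The average of the left side over $\theta_1,\dots,\theta_m$ is less than $\gamma/2$. Hence $D(X)\ge\gamma^2/(2\delta)$. □

**Lemma 3.4** *For $0<\delta\le1/2$, there is a real random variable $\xi_1$ such that $\theta\xi_1$ is uniform modulo $2\pi$ for every $\theta\in[1,1+\delta]$, and*
$$
\mathbb E\bigl[\xi_1^2\,1_{\{|\xi_1|>7\pi\}}\bigr]\le C\delta
$$
*with $C$ absolute. If the coordinates of $\xi$ are independent copies of $\xi_1$, then $A=\emptyset$ for every admissible $\omega$.*

*Proof* Let $S(v)=\sin(\pi v)/(\pi v)$. Then $S^7$ is the Fourier transform of a probability density $p_0$ supported in $[-7\pi,7\pi]$. Fix a real $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $h=S^7\chi(S/\delta)$.

The derivatives of order $0\le j\le4$ of $s\mapsto s^7\chi(s/\delta)$ are bounded by $C|s|^{7-j}1_{\{|s|\le2\delta\}}\le C\delta s^2$. The derivatives of $S$ are bounded and $S\in L^2$, so $\|h^{(j)}\|_{L^1}\le C\delta$ for $j\le4$. Therefore the real even function $h$ is the Fourier transform of a real function $p_1$ with $|p_1(x)|\le C\delta(1+|x|)^{-4}$.

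Let $p_2$ be the convolution of $(1+|x|)^{-4}$ with a fixed nonzero, nonnegative Schwartz function whose Fourier transform is supported in $(-1,1)$. Then $p_2$ is comparable to $(1+|x|)^{-4}$. For a large absolute $C'$, the function $p=p_0-p_1+C'\delta p_2$ satisfies
$$
p_0\le p\le p_0+C\delta(1+|x|)^{-4}.
$$
Let $\xi_1$ have density $p/\int p$. The moment bound follows, because $\int p\ge1$.

For a nonzero integer $k$ and $\theta\in[1,1+\delta]$, we have $|S(k\theta)|\le\delta$ and $|k\theta|\ge1$. Hence $\hat p(k\theta)=0$, which is the asserted uniformity. □

### 3.2 Heat Equation

**Theorem 3.1** *Let $V=0$, $T>0$ and $0<\varepsilon\le1/e$. The parameters of Sect. 2.2 can be chosen, depending only on $d,T,\gamma,\varepsilon$, so that the following holds with $C=C(T,\gamma)$. For each admissible $\omega$, with probability at least $3/4$, the control (8) satisfies (2) for all $y^0$, with*
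$$
\log K\le C\max\{\Phi,\ell\}.
$$
*Once the directions and nodes are fixed, one value of $u$ requires at most $C\ell^2$ values of $y^0$, $C\ell^4$ values of $1_\omega$, and $Cd\ell^4$ arithmetic operations and comparisons.*

*Proof* Take $t=T$ and $\eta=T/(7\pi)$. There are two choices for which $\mu(A)\le\alpha$.

- Use the law of Lemma 3.3 with $\delta=\gamma^2/(2\log(1/\alpha))\ge c/\ell$. Then $\Gamma=0$.
- Use the law of Lemma 3.4 with $\delta=\min\{1/2,\ell/d\}$. Then $\Gamma\le C\delta d\le C\ell$.

In both cases $r,n,m\le C\ell$. Make the choice with the larger $\delta$. By Lemma 3.2, with probability at least $3/4$,
$$
\|(I-R)P_T\|\le\varepsilon/2,\qquad\|R\|\le K_1:=e^{C\max\{\Phi,\ell\}}. \tag{10}
$$
Take $\tau=T\varepsilon/(2K_1)$. Duhamel's formula reads
$$
y(T)=P_T(I-R^*)y^0-\frac1\tau\int_0^\tau(P_{T-s}-P_T)R^*y^0\,ds.
$$
For $s\le\tau\le T/2$, we have $\|P_{T-s}-P_T\|\le\sup_{\lambda\ge0}\tau\lambda e^{-\lambda T/2}\le\tau/T$. So each of the two terms has norm at most $\varepsilon\|y^0\|/2$. Moreover, $\|u\|_{L^2(Q_T)}\le\tau^{-1/2}K_1\|y^0\|$.

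Finally, (8) has $rm$ terms. Each requires one value of $y^0$, $rm$ values of $1_\omega$, and $O(drm)$ operations. □

To reach $\varepsilon=0$ we use the telescoping method of [1, 12], keeping track of the constants.

**Lemma 3.5** *Let $a,b\ge1$. Let $w\ge0$ be nonincreasing and $o\ge0$ integrable on $[0,T]$. Suppose that*
$$
w(t)\le\varepsilon w(t')+e^{a/(t-t')}\varepsilon^{-b}o(t)
$$
*for all $0\le t'<t\le T$ and $0<\varepsilon<1$. Then $w(T)\le e^{24ab/T}\int_0^To$.*

*Proof* Put $t_j=T(1+\frac1{2b})^{-j}$, $h_j=t_j-t_{j+1}=t_j/(2b+1)$, and $W_j=e^{-8a/h_j}$. Apply the hypothesis with $t'=t_{j+1}$ and $\varepsilon=W_{j+1}/W_j=e^{-4a/(bh_j)}$. Averaging over $t\in(t_j-h_j/2,t_j)$ gives
$$
W_jw(t_j)-W_{j+1}w(t_{j+1})\le\frac2{h_j}e^{-2a/h_j}\int_{t_{j+1}}^{t_j}o\le\int_{t_{j+1}}^{t_j}o.
$$
Summing over $j\ge0$ proves the claim. □

We can now determine the worst-case cost.

**Theorem 3.2** *For $T>0$ and $0<\gamma<1$, there are $c,C>0$ such that, for all $d\ge1$ and $0\le\varepsilon\le1/e$,*
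$$
c\,\Phi-C\le\log\mathcal K(d,T,\varepsilon)\le C\,\Phi. \tag{11}
$$
*The lower bound holds for one region $\omega_*$ that depends only on $d$ and $\gamma$.*

*Proof* **Upper bound.** If $\ell\le d$, then $\Phi\ge\ell$ and Theorem 3.1 applies. If $\ell>d$, then $\Phi=d$, and it suffices to bound the exact cost.

Let $0<t\le1$ and $0<\varepsilon'<1$. Apply Lemma 3.2 with accuracy $\varepsilon'$, $\eta=1$, $\delta=1/2$, and the law of Lemma 3.4. Then $\Gamma\le Cd/t$ and $r\le C(1+\log(1/\varepsilon'))/t$, so $n\le C(d/t+\log(1/\varepsilon'))$. Any realization satisfying (9) yields
$$
\|P_tg\|\le\varepsilon'\|g\|+e^{Cd/t}(\varepsilon')^{-C}\|P_tg\|_\omega,\qquad C=C(\gamma).
$$
Use Lemma 3.5 on $[0,\min\{T,1\}]$ with $w=\|\varphi\|$ and $o=\|\varphi\|_\omega$. By (3),
$$
\mathcal K(d,T,0)\le e^{C(\gamma)\,d\,(1+1/T)}. \tag{12}
$$

**Lower bound.** We construct a periodic analogue of the harmonic polynomial $(x_1+ix_2)^k$. Let $z_l=\cos x_l$ for odd $l$ and $z_l=i\cos x_l$ for even $l$. Put $S_1=\sum_l z_l$ and $S_2=\sum_l z_l^2$. Then $\|S_1\|^2=d/2$ and $\|S_2\|^2\le1/4+d/8\le d/2$. By Markov's inequality, the set
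$$
\omega_*=\{|S_1|^2+|S_2|^2\le b^2d\},\qquad b=(1-\gamma)^{-1/2},
$$
is admissible.

For $1\le k\le d$, let $e_k$ be the coefficient of $w^k$ in $\prod_l(1+wz_l)$. Then
$$
-\Delta e_k=ke_k,\qquad\|e_k\|^2=2^{-k}\binom dk\ge\Bigl(\frac d{2k}\Bigr)^k.
$$
Set $M_k=\min\{k,d/k\}^{1/6}$ and $\varrho=\frac12M_k\sqrt{k/d}\le\frac12$. We have $|\log(1+z)-z+z^2/2|\le|z|^3$ for $|z|\le1/2$. Therefore, on $\omega_*$ and for $|w|=\varrho$,
$$
\log\Bigl|\prod_l(1+wz_l)\Bigr|\le2b\sqrt d\,\varrho+d\varrho^3\le(b+1)k.
$$
Cauchy's estimate gives $|e_k|\le(C_0/M_k)^k\|e_k\|$ on $\omega_*$, where $C_0=2\sqrt2\,e^{b+1}$. Testing (3) with $e^{-kt}e_k$, we obtain
$$
K_0(\omega_*,T,\varepsilon)\ge\frac12\Bigl(\frac{M_k}{C_0e^T}\Bigr)^k\qquad\text{if }\varepsilon\le\tfrac12e^{-kT}. \tag{13}
$$

Let $M_*=(C_0e^{T+1})^2$, $c_1=\min\{M_*^{-6},1/(2T)\}$, and $k=\lfloor c_1L\rfloor$. Suppose that $L$ exceeds a large constant $L_0(T,\gamma)$. Then $k\ge c_1L/2$, $M_k\ge M_*$, and $\varepsilon\le e^{-L}\le\frac12e^{-kT}$. By (13),
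$$
\log K_0(\omega_*,T,\varepsilon)\ge k\bigl(1+\tfrac12\log M_k\bigr)-\log2\ge c\,\Phi-\log2,
$$
because $M_k^6\ge\max\{1,\frac{c_1}2\min\{L,d/L\}\}$.

If $L\le L_0$, then $\Phi$ is bounded, and testing (3) with $\varphi=1$ gives $K_0\ge(1-1/e)/\sqrt T$. □

**Remark 3.1** For $\varepsilon=0$ we have $\Phi=d$. For $d\ge\ell^2$ we have $\Phi=\ell(1+\log\ell)$, which is the largest value of $\Phi$ over all $d$. Taking $d=\lceil\ell^2\rceil$ shows that $\mathcal K$ admits no bound polynomial in $d$ and $1/\varepsilon$.

### 3.3 Long Control Times

**Theorem 3.3** *There is $C=C(\gamma)$ such that*
$$
\mathcal K(d,T,0)\le5/\sqrt\gamma\qquad\text{if }T\ge C\log(2d),
$$
$$
\mathcal K(d,T,0)\ge e^{\sqrt d}\qquad\text{if }d\ge C\text{ and }T\le\tfrac1{13}\log d.
$$

*Proof* The lower bound is (13) with $k=\lfloor\sqrt d\rfloor$, for which $M_k=k^{1/6}$.

For the upper bound, write $\varphi(t)=\sum_{k\ge0}e^{-kt}f_k$ with $-\Delta f_k=kf_k$, and assume $\|\varphi\|_{L^2(\omega\times(0,T))}\le1$. All constants below depend only on $\gamma$.

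By (12), $\|\varphi(1)\|\le e^m$ for an integer $3\le m\le Cd$. For $t\ge2$, the sum of the terms with $k>m$ therefore has norm at most one. Consequently $p(z)=\sum_{k\le m}z^kf_k$ satisfies
$$
\int_I\|p(z)\|_\omega^2\,dz\le4,\qquad I=[e^{-T},e^{-2}].
$$
We may assume $T\ge3$ and $e^T\ge m^2$.

Scalar polynomials of degree at most $m$ satisfy the Markov and Nikolskii inequalities
$$
\sup_I|h'|\le2m^2|I|^{-1}\sup_I|h|,\qquad\sup_I|h|\le(m+1)|I|^{-1/2}\|h\|_{L^2(I)}.
$$
Apply them to the scalar products of $p$ with unit vectors of $L^2(\omega)$. This gives $\|p^{(j)}(e^{-T})\|_\omega\le(Cm^2)^{j+1}$ for all $j$. Taylor expansion of $p^{(k)}$ about $e^{-T}$, evaluated at zero, then yields $\|f_k\|_\omega\le(2d)^{Ck}$ for $1\le k\le m$.

Next apply (10), with time $1$ and $\varepsilon=e^{-k}$, to the function $e^kf_k$. We get
$$
\|f_k\|\le2\|R\|\,\|f_k\|_\omega\le(2d)^{C_1k},\qquad1\le k\le m.
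$$
Hence $\|\varphi(t)-f_0\|\le2$ for $t\ge2+C_1\log(2d)$. For a suitable $C$ this range contains $[T-1,T]$. Observation on that interval gives $\sqrt\gamma\,|f_0|\le3$, and so $\|\varphi(T)\|\le5/\sqrt\gamma$. □

## 4 Extension to Bounded Potentials and Semilinear Equations

Solutions are no longer analytic when the potential is merely bounded, so another method is needed. Let $\varphi$ be a real solution of
$$
\varphi_t-\Delta\varphi=V\varphi\quad\text{in }Q_T,\qquad|V|\le M,\quad\varphi(0)\in L^2,\quad\varphi(T)\ne0. \tag{14}
$$
Define
$$
N=1+MT+M^2T^2+\log\frac{\|\varphi(0)\|}{\|\varphi(T)\|},\qquad\Lambda=N+\min\Bigl\{\frac dT,\frac N{T^2}\Bigr\}.
$$
We normalize $\|\varphi(T)\|=1$. Since $e^{-Mt}\|\varphi(t)\|$ is nonincreasing, we have $N\ge1+M^2T^2\ge2MT$ and $|\log\|\varphi(t)\||\le N$ on $[0,T]$. Until Corollary 4.1, all constants are absolute.

### 4.1 The Averaged Frequency

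In this subsection $V$ and $\varphi$ are smooth. Given $x$, $t$ and $s>0$, let $z$ be a centered Gaussian vector with covariance $2sI$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_*$ for the scalar product and norm in $L^2$ of its law, with $\varphi$ and $V$ evaluated at $(x+z,t)$. The operator $\mathcal N=-\Delta+\frac z{2s}\cdot\nabla$ satisfies $\langle\mathcal Nf,g\rangle=\langle\nabla f,\nabla g\rangle$. Put
$$
H=P_s(\varphi^2),\qquad\psi=\log H,\qquad q=\frac{P_s(|\nabla\varphi|^2)}H,\qquad F=sq,
$$
$$
v=\mathcal N\varphi-q\varphi,\qquad\sigma^2=|v|_*^2/H,\qquad\mathcal A=\partial_t-\partial_s.
$$
Here $F$ is Poon's frequency, and $\langle v,\varphi\rangle=0$. A bar denotes the average over $x\in\mathbb T^d$.

The estimates in the next lemma are known; see [16] and [18, Sect. 4.1]. We include the proof because its identities are needed afterwards.

**Lemma 4.1** *One has*
$$
|\mathcal A\psi+2q|\le2M,\qquad\mathcal AF\le s(M^2-\sigma^2), \tag{15}
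$$
$$
|\nabla\psi|\le2\sqrt q,\qquad|\nabla q|\le2\sigma\sqrt q, \tag{16}
$$
$$
(\partial_s-\Delta)\psi=|\nabla\psi|^2,\qquad(\partial_s-\Delta)F=q+2s\nabla q\cdot\nabla\psi. \tag{17}
$$

*Proof* The numbers $H$ and $F$ are the squared norm and the Rayleigh quotient of $w(z')=\varphi(x+\sqrt s\,z',t)$ in a fixed Gaussian space. A variation $\dot w$ therefore produces
$$
\dot\psi=2\langle\varphi,\dot w\rangle/H,\qquad\dot F=2s\langle v,\dot w\rangle/H.
$$
The derivatives $\nabla_x$, $\partial_s$ and $\mathcal A$ correspond to $\dot w=\nabla\varphi$, $\dot w=z\cdot\nabla\varphi/(2s)$ and $\dot w=-\mathcal N\varphi+V\varphi$, respectively. In particular,
$$
\nabla q=2\langle v,\nabla\varphi\rangle/H,\qquad\partial_sF=\langle v,z\cdot\nabla\varphi\rangle/H, \tag{18}
$$
and $\mathcal AF\le2s(M\sigma-\sigma^2)$. The Cauchy–Schwarz and Young inequalities give (15) and (16). Finally, (17) holds because $H$ and $qH$ solve the heat equation in $(x,s)$. □

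The following inequality is the main new step.

**Lemma 4.2** *Let $\lambda=1/(4d+4)$ and $\beta=1-\lambda-2\lambda^2$. Then*
$$
(\partial_t-\beta\partial_s)\overline F\le sM^2-\tfrac\lambda2\,\overline q. \tag{19}
$$

*Proof* Write $p=\partial_s\overline F$ and $\tilde z=z-2s\nabla\psi$. Averaging (17) gives
$$
2s\,\overline{\nabla q\cdot\nabla\psi}=p-\overline q. \tag{20}
$$
By (18), $\langle v,\tilde z\cdot\nabla\varphi\rangle/H=\partial_sF-s\nabla q\cdot\nabla\psi$. By (20), its average is $(p+\overline q)/2$.

Differentiating the Gaussian kernel gives
$$
\langle z,g\rangle=2s\nabla P_sg,\qquad\langle|z|^2,g\rangle=(4s^2\Delta+2sd)P_sg.
$$
Take $g=|\nabla\varphi|^2$, for which $P_sg=qe^\psi$. Expanding $|\tilde z|^2$, we find
$$
\frac{|\tilde z\cdot\nabla\varphi|_*^2}H\le\frac{\langle|\tilde z|^2,|\nabla\varphi|^2\rangle}H=4s^2(\Delta q+q\Delta\psi)+2sdq.
$$
By integration by parts and (20), the right side has average $2s((d+1)\overline q-p)$.

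Now average the inequality $s\,|v-\frac\lambda s\tilde z\cdot\nabla\varphi|_*^2/H\ge0$. The two computations above yield
$$
s\,\overline{\sigma^2}\ge\lambda(p+\overline q)-2\lambda^2\bigl((d+1)\overline q-p\bigr)=\tfrac\lambda2\,\overline q+(1-\beta)p.
$$
Inserting this in the average of (15) gives (19). □

**Lemma 4.3** *There is $t_0\in[T/4,T/2]$ such that, for every $s_0\in[T/4,2T]$,*
$$
\overline\psi(t_0,s_0)\ge-C\Lambda,\qquad\overline F(t_0,s_0)\le C\Lambda.
$$

*Proof* Let $E(t)=\|\nabla\varphi(t)\|^2/\|\varphi(t)\|^2$. Since $\frac d{dt}\log\|\varphi\|\le M-E$, we have $\int_0^TE\le N$. Choose $t_0\in[T/4,T/2]$ with $E(t_0)\le4N/T$, and put $g=\varphi(t_0)/\|\varphi(t_0)\|$.

The heat kernels at time $s_0$ centered at $x$ and $x'$ are images of Gaussians. Their relative entropy is thus at most $\operatorname{dist}(x,x')^2/(4s_0)$. Joint convexity of relative entropy, (5), and $\operatorname{diam}\mathbb T^d=\pi\sqrt d$ give
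$$
-\int\log P_{s_0}(g^2)\,d\mu\le\frac{W_2^2(\mu,g^2\mu)}{4s_0}\le\frac{\min\{\pi^2d,16N/T\}}T.
$$
This proves the first bound.

Integrating both inequalities in (15) along $(t_0-h,s_0+h)$, $0\le h\le T/4$, gives
$$
F(t_0,s_0)\le12\int_0^{T/4}q(t_0-h,s_0+h)\,dh+M^2T^2,
$$
$$
2\int_0^{T/4}q(t_0-h,s_0+h)\,dh\le\psi(t_0-\tfrac T4,s_0+\tfrac T4)-\psi(t_0,s_0)+MT.
$$
Average in $x$. Jensen's inequality gives $\overline\psi\le2N$ everywhere, so the first bound implies the second. □

### 4.2 Propagation of Smallness and Control

**Theorem 4.1** *There is an absolute constant $C$ such that every solution of (14) satisfies*
$$
\int_{\mathbb T^d}\log\frac{\|\varphi(T)\|}{|\varphi(x,T)|}\,d\mu\le Cd\Lambda \tag{21}
$$
*and, for every admissible $\omega$,*
$$
\|\varphi(T)\|\le\exp\Bigl(C\,\frac\Lambda\gamma\min\Bigl\{d,\frac\Lambda\gamma\Bigr\}\Bigr)\|\varphi(T)\|_\omega. \tag{22}
$$

*Proof* Approximate $\varphi(0)$ in $L^2$ and $V$ almost everywhere by smooth functions, keeping $|V|\le M$. The final states converge in $L^2$, so (22) passes to the limit. So does (21), by Fatou's lemma applied to $|\varphi|-\log|\varphi|\ge0$ along a subsequence. We may thus assume smoothness and $\|\varphi(T)\|=1$. Let $t_0$ be as in Lemma 4.3.

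**The bound linear in $d$.** Follow the line $s=\beta(T-t)$, $t_0\le t<T$. Since $\overline F\ge0$, Lemmas 4.2 and 4.3 give $\int_{t_0}^T\overline q\,dt\le Cd\Lambda$. By (17), $\partial_s\overline\psi\ge0$. Along the line, (15) therefore gives
$$
\frac d{dt}\overline\psi=\overline{\mathcal A\psi}+(1-\beta)\partial_s\overline\psi\ge-2\overline q-2M.
$$
Hence $\overline\psi\ge-Cd\Lambda$ on the line. As $t\to T$, $H$ converges uniformly to $\varphi(T)^2$, and Fatou's lemma gives (21).

Since $\int_{\omega^c}\log|\varphi(T)|\,d\mu\le1$, it follows that $\int_\omega\log|\varphi(T)|\,d\mu\ge-Cd\Lambda$. Jensen's inequality on $\omega$ gives $\|\varphi(T)\|_\omega\ge e^{-Cd\Lambda/\gamma}$.

**The dimension-free bound.** Let $F_*\ge1$ be chosen below, and put $\kappa=1/(32F_*)$. Let $X_t$, $t\ge t_0$, be the diffusion on $\mathbb T^d$ with generator $\kappa\Delta$ and initial law $\mu$. Then $X_T$ also has law $\mu$.

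Evaluate all functions at $x=X_t$ and $s=(1+\kappa)(T-t)$. In Itô's formula the drift is given by
$$
\mathcal L=\mathcal A+\kappa(\Delta-\partial_s).
$$
As long as $F\le F_*$, Lemma 4.1 and Young's inequality give
$$
\mathcal LF\le sM^2-s\sigma^2-\kappa q+8\kappa s\sigma q\le sM^2-\kappa q(1-16\kappa F)\le sM^2-\tfrac\kappa2q.
$$
The same lemma gives $\mathcal L\psi\ge-6q-2M$ and $\mathcal LH\le2MH$.

Let $\varsigma$ be the first time in $[t_0,T)$ at which $F\ge F_*$, with $\varsigma=T$ if there is none. For $t<T$, Itô's formula and Lemma 4.3 yield
$$
\mathbb EF_{t\wedge\varsigma}+\frac\kappa2\,\mathbb E\int_{t_0}^{t\wedge\varsigma}q\le C_0\Lambda,
$$
where $C_0\ge1$ is absolute. Choose $F_*=4C_0\Lambda/\gamma$. Then
$$
\mathbb P(\varsigma<T)\le\gamma/4,\qquad\mathbb E\int_{t_0}^\varsigma q\le C\Lambda^2/\gamma.
$$
By the bound on $\mathcal L\psi$ and Lemma 4.3, $\mathbb E\psi_{t\wedge\varsigma}\ge-C\Lambda^2/\gamma$. By the bound on $\mathcal LH$,
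$$
\mathbb E\psi^+_{t\wedge\varsigma}\le\log(1+\mathbb EH_{t\wedge\varsigma})\le C\Lambda.
$$
Thus $\mathbb E\psi^-_{t\wedge\varsigma}\le C_1\Lambda^2/\gamma$.

On $\{\varsigma=T\}$, $\psi$ tends to $\log\varphi(X_T,T)^2$. Fatou's lemma and Markov's inequality now give
$$
\mu\bigl\{\varphi(T)^2<e^{-4C_1\Lambda^2/\gamma^2}\bigr\}\le\gamma/4+\gamma/4.
$$
Hence $\|\varphi(T)\|_\omega^2\ge\frac\gamma2e^{-4C_1\Lambda^2/\gamma^2}$, which completes (22). □

**Corollary 4.1** *Let $\omega$ be admissible, $|V|\le M$ and $0\le\varepsilon\le1/e$. Then $K_V(\omega,T,\varepsilon)\le K$, where*
$$
K=\exp\bigl(C\min\{\ell^2,\ d\ell,\ d^3\}\bigr),\qquad C=C(T,M,\gamma). \tag{23}
$$
*If $f\in C^1(\mathbb R)$, $f(0)=0$ and $|f'|\le M$, then every $y^0\in L^2$ also admits a control satisfying (2), with this $K$, for the equation*
$$
y_t-\Delta y=f(y)+u1_\omega,\qquad y(0)=y^0. \tag{24}
$$

*Proof* Let $\varepsilon>0$. Inequality (3) is trivial if $\|\varphi(T)\|\le\varepsilon\|\varphi(0)\|$. Otherwise $\Lambda\le C\ell$ on every interval $(0,t)$ with $T/2\le t\le T$. By (22), for these $t$,
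$$
\|\varphi(T)\|\le e^{MT}\|\varphi(t)\|\le e^{C\ell\min\{d,\ell\}}\|\varphi(t)\|_\omega.
$$
Integration in $t$ gives the first two bounds in (23).

For the third, let $w(t)=e^{-Mt}\|\varphi(t)\|$ and $0<\varepsilon'<1$. If $w(t)>\varepsilon'w(t')$, then on $(t',t)$ we have $\Lambda\le\log(1/\varepsilon')+Cd/(t-t')$. By (22), Lemma 3.5 applies with $o=\|\varphi\|_\omega$, $a=Cd^2$ and $b=Cd$. Thus $K_V(\omega,T,0)\le e^{Cd^3}$.

For (24) we use the standard fixed-point argument [5]. The function $g(s)=f(s)/s$, with $g(0)=f'(0)$, is continuous and bounded by $M$. For $z\in L^2(Q_T)$, let $\mathcal S(z)$ be the set of solutions of (1) with $V=g(z)$ and a control satisfying (2). These sets are nonempty and convex. By the energy estimate and the Aubin–Lions lemma, they all lie in one compact convex subset of $L^2(Q_T)$.

The graph of $\mathcal S$ is closed. Indeed, along a subsequence the potentials converge boundedly almost everywhere, while the controls and final states converge weakly. Kakutani's theorem provides $y\in\mathcal S(y)$, which solves (24). □

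**Remark 4.1** These results bear on residual-based error estimates of the kind sought in [7]. For a smooth periodic surrogate $(\hat y,\hat u)$ for (24), put
$$
\mathcal E=\|\hat y(0)-y^0\|+\|\hat y_t-\Delta\hat y-f(\hat y)-\hat u1_\omega\|_{L^1(0,T;L^2)}+\|\hat y(T)\|.
$$
Suppose that, for $f=0$, $\omega=\omega_*$ and all data and surrogates, $\hat u$ lies within $C_d\mathcal E$ of some exact null control. Taking $\hat y=\hat u=0$ and using Theorem 3.2 shows that $C_d\ge e^{cd-C}$.

On the other hand, the state driven by $\hat u$ satisfies $\|y(T)\|\le e^{MT}\mathcal E$ by Gronwall's inequality. By Corollary 4.1, a correction on $(T,2T)$ of norm at most $e^{C\ell^2}\mathcal E$ improves this bound by the factor $\varepsilon$, in every dimension.

**Remark 4.2** Even or odd reflection maps solutions on the cube $(0,\pi)^d$ to solutions on $\mathbb T^d$ and preserves volume fractions. The upper bounds in Theorems 3.2, 3.3, 4.1 and Corollary 4.1 therefore hold on the cube with Neumann or Dirichlet conditions. Since $e_k$ and $\omega_*$ are even in each variable, the lower bounds hold with Neumann conditions. Formula (8) is asserted only for the torus.

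## 5 Conclusions

For the heat equation on the torus, with fixed control time and volume fraction, the curse of dimensionality in the control cost comes from requiring an exact final condition. At any fixed accuracy the cost is bounded independently of the dimension and of the shape of the control region, and a control can be evaluated without solving a PDE or training a network. The dimension-free bound survives bounded potentials and the nonlinearities of Corollary 4.1.

Several questions remain open:

- With potentials, the logarithm of the worst-case cost lies between the orders $\ell\log\ell$ and $\ell^2$ uniformly in $d$, and between $d$ and $d^3$ for exact control. The true orders are unknown.
- Corollary 4.1 is not constructive. An analogue of (8) for semilinear equations and arbitrary admissible regions would be of interest.
- The operation count in Theorem 3.1 refers to exact arithmetic. The weights (6) are large and alternate in sign, and their floating-point behavior has not been tested.
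- The corresponding laws for boundary control and for general convex domains are not addressed here.

## References

1. Apraiz, J., Escauriaza, L., Wang, G., Zhang, C.: Observability inequalities and measurable sets. J. Eur. Math. Soc. **16**, 2433–2475 (2014)
2. Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. **8**, 233–248 (2001)
3. Egidi, M., Veselić, I.: Sharp geometric condition for null-controllability of the heat equation on $\mathbb R^d$ and consistent estimates on the control cost. Arch. Math. **111**, 85–99 (2018)
4. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23**, 532–569 (2013)
5. Fabre, C., Puel, J.-P., Zuazua, E.: Approximate controllability of the semilinear heat equation. Proc. Roy. Soc. Edinburgh Sect. A **125**, 31–61 (1995)
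6. Fursikov, A.V., Imanuvilov, O.Yu.: Controllability of Evolution Equations. Seoul National University (1996)
7. García-Cervera, C.J., Kessler, M., Periago, F.: Control of partial differential equations via physics-informed neural networks. J. Optim. Theory Appl. **196**, 391–414 (2023)
8. Kovrijkine, O.: Some results related to the Logvinenko–Sereda theorem. Proc. Amer. Math. Soc. **129**, 3037–3047 (2001)
9. Kurbanov, M., Phung, M.-N., Tran, M.-B.: Computational control of nonlinear partial differential equations using machine learning. arXiv:2604.22414 (2026)
10. Lebeau, G., Robbiano, L.: Contrôle exact de l'équation de la chaleur. Commun. Partial Differ. Equ. **20**, 335–356 (1995)
11. Logunov, A., Malinnikova, E.: Quantitative propagation of smallness for solutions of elliptic equations. In: Proceedings of the International Congress of Mathematicians, Rio de Janeiro (2018)
12. Miller, L.: A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. Discrete Contin. Dyn. Syst. Ser. B **14**, 1465–1485 (2010)
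13. Nakić, I., Täufer, M., Tautenhahn, M., Veselić, I.: Sharp estimates and homogenization of the control cost of the heat equation on large domains. ESAIM Control Optim. Calc. Var. **26**, 54 (2020)
14. Nazarov, F., Sodin, M., Volberg, A.: Local dimension-free estimates for volumes of sublevel sets of analytic functions. Israel J. Math. **133**, 269–283 (2003)
15. Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. **173**, 361–400 (2000)
16. Poon, C.-C.: Unique continuation for parabolic equations. Commun. Partial Differ. Equ. **21**, 521–539 (1996)
17. Slote, J., Volberg, A., Zhang, H.: A dimension-free discrete Remez-type inequality on the polytorus. arXiv:2305.10828 (2023)
18. Wang, M., Zhang, C.: Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811 (2026)
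19. Weissler, F.B.: Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. J. Funct. Anal. **37**, 218–234 (1980)
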